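# On the choice of stepsizes and the failure of strong convergence for the projected subgradient method in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected $\varepsilon$-subgradient method with exogenous stepsizes is known to converge weakly in a Hilbert space. We ask whether its free parameters can always be tuned to the problem so that the convergence becomes strong, and we show that they cannot. For each $\delta\in(0,1)$ we construct a convex function on $\ell^2$, with Lipschitz gradient and minimized only at the origin, for which the projected gradient method on the nonnegative orthant satisfies $\|x^k\|\ge(1-\delta)\|x^0\|$ for all $k$, all feasible starting points and all nonnegative stepsizes. The bound persists under arbitrary nonnegative momentum. For the same function without constraints, the gradient method with any nonnegative stepsizes stays bounded away from the minimizer unless it starts there. From a residual set of starting points, so does every run with $\varepsilon_k$-subgradients and stepsizes $\alpha_k$ such that $\sum\alpha_k\varepsilon_k<\infty$. Finally, fix stepsizes with $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$, and nonincreasing tolerances $\varepsilon_k$. We prove that the $\varepsilon_k$-subgradients can be selected to give strong convergence to a solution, for every starting point and every solvable unconstrained convex problem in $\ell^2$ with objective bounded on bounded sets, if and only if $\varepsilon_k$ does not tend to $0$.

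*Keywords:* Convex optimization; Projected subgradient method; Stepsize rules; Inexact subgradients; Weak convergence; Strong convergence

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $f:H\to\mathbb R$ a continuous convex function. We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad x\in C. \tag{1}$$

Alber, Iusem and Solodov [1] studied the method that moves against an approximate subgradient of $f$ and projects back onto $C$. This method leaves three things to be chosen: the stepsizes, the tolerances, and an element of the approximate subdifferential at each iteration. By [1], all admissible choices give weak convergence to a solution, if there is one.

We ask whether, for each problem and starting point, *at least one* choice gives strong convergence to a solution. The choice may be made with complete knowledge of the problem, including its solutions. The classical examples of weak but not strong convergence do not decide this, because their stepsizes are fixed as part of the construction. Indeed, for the proximal point method suitable stepsizes always exist.

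For the projected subgradient method the answer is negative. Three aspects of the result deserve mention.

1. One problem defeats all stepsize rules at all feasible starting points. Its feasible set is the nonnegative orthant of $\ell^2$, its objective has a Lipschitz gradient, and its solution is unique. With exact gradients, no sequence of nonnegative stepsizes ever reduces the initial distance to the solution by more than a prescribed fraction, say one percent. This includes line searches, Polyak steps, adaptive rules and schedules with long steps.
2. The same bound holds if each step uses an arbitrary nonnegative combination of all previous gradients. It therefore covers the heavy ball method and FISTA with any nonnegative parameters.
3. The inexactness allowed in [1] does not help, outside a meager set of starting points. For unconstrained problems, with the stepsizes of [1] and nonincreasing tolerances, we determine exactly how much inexactness does help: the tolerances must stay bounded away from zero.

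Section 2 states the algorithm and reviews earlier work. Section 3 contains the construction and the theorems.

## 2. Statement of the algorithms and discussion of related results

For $\varepsilon\ge0$ let

$$\partial_\varepsilon f(x)=\{u\in H:\ f(y)\ge f(x)+\langle u,y-x\rangle-\varepsilon\ \text{ for all }y\in H\}, \tag{2}$$

and write $\partial f=\partial_0f$. The standing assumption of [1] has the following equivalent form.

**(A)** $f$ is bounded on bounded sets.

Given nonnegative sequences $\{\alpha_k\}$ and $\{\varepsilon_k\}$, the algorithm is as follows.

*Initialization.* Choose $x^0\in C$.

*Iterative step.* Stop if $0\in\partial f(x^k)$. Otherwise choose a nonzero $u^k\in\partial_{\varepsilon_k}f(x^k)$ and put

$$x^{k+1}=P_C(x^k-t_ku^k),\qquad t_k=\frac{\alpha_k}{\max\{1,\|u^k\|\}}, \tag{3}$$

where $P_C$ is the orthogonal projection onto $C$.

We call any sequence obtained in this way a *run*. The conditions imposed in [1] are

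$$\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty, \tag{4}$$

$$\{\varepsilon_k\}\text{ is nonincreasing, and }\varepsilon_k\le\mu\alpha_k\text{ for some }\mu>0\text{ and all }k. \tag{5}$$

**Theorem A** ([1, Theorem 1]). *Assume (A), (4), (5), and that (1) has solutions. Then every run either stops at a solution, or converges weakly to a solution and satisfies $\liminf_k f(x^k)=\min_Cf$.*

We assume (4) and (5) only where we say so. Without (4), the $t_k$ in (3) are arbitrary nonnegative numbers.

Our negative results apply to a larger class of iterations. Let $\{e_i\}_{i\ge1}$ be the standard basis of $\ell^2$, let $K=\{x\in\ell^2:x_i\ge0\text{ for all }i\}$, and write $s^+=\max\{s,0\}$.

**Definition 1.** A sequence $\{x^k\}\subset\ell^2$ is a *forward sequence* for $f$ if

$$x^{k+1}=x^k-\sum_{j=0}^kt_{kj}u^j+q^k,\qquad t_{kj}\ge0,\quad u^j\in\partial_{\varepsilon_j}f(x^j),\quad q^k\in K. \tag{6}$$

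Its *error at step* $k$ is $E_k=\sum_{j\le k}t_{kj}\varepsilon_j$, and its *total error* is $E=\sum_kE_k\in[0,\infty]$.

Suppose that $C=K$ or $C=\ell^2$. Then $P_C(z)-z\in K$ for all $z$, so every run is a forward sequence with $E\le\sum_k\alpha_k\varepsilon_k$. The displacements allowed in (6) form a convex cone that grows with $k$. Hence, by induction, the heavy ball iteration

$$x^{k+1}=P_C\big(x^k-t_k\nabla f(x^k)+\beta_k(x^k-x^{k-1})\big),\qquad x^{-1}=x^0, \tag{7}$$

gives a forward sequence with $E=0$ for all $t_k,\beta_k\ge0$. The same is true of the interlaced sequence $y^0,x^1,y^1,x^2,\dots$ produced by the FISTA iteration [2]

$$x^{k+1}=P_C\big(y^k-t_k\nabla f(y^k)\big),\qquad y^{k+1}=x^{k+1}+\beta_k(x^{k+1}-x^k),\qquad y^0=x^0. \tag{8}$$

We turn to earlier work. Baillon [3] constructed a convex subgradient flow with a trajectory that converges weakly but not strongly, and Güler [4] transferred this to the proximal point method. Hundal [5] found the same behavior for alternating projections between a cone and a supporting hyperplane. His example yields counterexamples for proximal, gradient and projected gradient iterations with a constant stepsize [6,7]. Recent cone and hyperplane examples show that Cesàro means can also fail to converge strongly [8], and that FISTA and Nesterov's method can converge only weakly [9].

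Such examples can be sensitive to the stepsizes. The proximal point of $x$ with parameter $t$ converges strongly, as $t\to\infty$, to the solution nearest to $x$ (see [10]). Sufficiently long steps therefore make the proximal point method strongly convergent on any solvable problem. Now $P_C(x-tc)$ is the proximal point for the linear objective $\langle c,\cdot\rangle$ on $C$. So long steps also repair the projected gradient method when it minimizes the squared distance to a supporting hyperplane over a cone. We know of no earlier example that withstands all stepsizes, even from a single starting point.

On the positive side, strong convergence has been obtained by changing the iteration, through anchoring or viscosity terms [11,12] or additional projections [13]. Theorem 1 below shows that a change of this kind cannot be replaced by a choice of stepsizes or of nonnegative momentum.

Two ingredients of our construction are borrowed. Rotating a vector through successive coordinate planes with almost no loss of norm is the mechanism of [3,5]. Building a convex function from nested convex sets, at rapidly decreasing scales, is a familiar source of counterexamples [14,15]. What we add is a quantity that no step along an already available direction can decrease, however long the step is. A separate device, Proposition 2, handles the remaining starting points in the unconstrained case.

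## 3. Convergence analysis

We begin with three propositions that do not involve problem (1). The first provides cones that shrink to the origin very gradually. Given closed convex cones $K_n\subset\ell^2$, we write

$$V_n(x)=\max\{\langle x,v\rangle:\ v\in K_n,\ \|v\|\le1\}.$$

Each $V_n$ is $1$-Lipschitz, and $0\le V_n(x)\le\|x\|$.

**Proposition 1.** *Let $\delta\in(0,1)$. There are closed convex cones $K=K_0\supset K_1\supset\cdots$ and numbers $\rho_n\in[0,1]$ with $\sum_{n\ge1}(1-\rho_n)\le\delta/2$ such that:*

(i) *$V_n(x)\ge\rho_n\|x\|$ for all $n\ge1$ and $x\in K_{n-1}$;*

(ii) *for each $j\ge1$ there is $n(j)\ge j-1$ with $K_{n(j)}=\{x\in K:x_i=0\text{ for }i<j\}$. In particular $\bigcap_nK_n=\{0\}$ and $V_{n(j)}(x)^2=\sum_{i\ge j}(x_i^+)^2$.*

**Proof.** For $j\ge1$ choose a positive integer $N_j$ so large that $\phi_j=\pi/(2N_j)$ satisfies $N_j(1-\cos\phi_j)\le\delta2^{-j-1}$. For $0\le i\le N_j$ put

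$$K_{j,i}=\{x\in K:\ x_l=0\text{ for }l<j,\ \ x_j\sin(i\phi_j)\le x_{j+1}\cos(i\phi_j)\}.$$

The last condition says that $(x_j,x_{j+1})$ is zero or has polar angle in $[i\phi_j,\pi/2]$. So these cones decrease in $i$, and $K_{j,N_j}=K_{j+1,0}$. List those with $i<N_j$ in lexicographic order as $K_0,K_1,\dots$. Then (ii) holds with $n(j)=N_1+\dots+N_{j-1}$.

If $K_{n-1}=K_{j,i}$ with $i<N_j$, put $\rho_n=\cos\phi_j$. The choice of $N_j$ gives $\sum(1-\rho_n)\le\delta/2$. For $x\in K_{n-1}$, rotating $(x_j,x_{j+1})$ through an angle of at most $\phi_j$ produces $v\in K_n$ with $\|v\|=\|x\|$ and $\langle x,v\rangle\ge\rho_n\|x\|^2$. This proves (i). □

**Proposition 2.** *There is a self-adjoint operator $B$ on $\ell^2$, with $\frac1{10}I\le B\le\frac12I$ and $B(K)\subset K$, that has the following property. If $y^0\ne0$, $t_k\ge0$, $y^{k+1}=y^k-t_kBy^k$ and $y^k\in K$ for all $k\ge0$, then $\inf_k\|y^k\|>0$.*

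**Proof.** Let $U$ be the bilateral shift $\cdots\mapsto e_5\mapsto e_3\mapsto e_1\mapsto e_2\mapsto e_4\mapsto\cdots$, and put $B=(3I+U+U^{-1})/10$. Fourier series give a unitary map $y\mapsto\hat y$ of the complexification of $\ell^2$ onto $L^2([-\pi,\pi],d\omega/2\pi)$. Under this map $B$ becomes multiplication by

$$\psi(\omega)=(3+2\cos\omega)/10\in[\tfrac1{10},\tfrac12].$$

The entries of $B^n$ are nonnegative, and its diagonal entries all equal $d_n=\int\psi^n\,d\omega/2\pi$. Thus

$$\langle B^ny,y\rangle\ge d_n\|y\|^2\quad(y\in K),\qquad \lim_n d_n^{1/n}=\tfrac12. \tag{9}$$

Each $I-t_kB$ is injective, so $y^k\ne0$ for all $k$. Since $y^{k+1}\in K$, we have $y^k\ge t_kBy^k$ coordinatewise. Iterating gives $y^k\ge t_k^nB^ny^k$. By (9), $t_k^nd_n\le1$ for all $n$, and so $t_k\le2$. The polynomials $Q_k(s)=\prod_{i<k}(1-t_is)$ are therefore nonincreasing on $[0,\frac12]$ and positive on $[0,\frac12)$.

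Since $\psi<\frac12$ almost everywhere, there are $0<s<s'<\frac12$ such that the restriction of $\hat y^0$ to $\{\psi\le s\}$ has norm $a>0$. From $\hat y^k=Q_k(\psi)\hat y^0$ we get

$$\|y^k\|\ge aQ_k(s). \tag{10}$$

Use (9), and split the integral for $\langle B^ny^k,y^k\rangle$ according to whether $\psi\le s'$. This gives

$$d_n\|y^k\|^2\le (s')^n\|y^k\|^2+Q_k(s')^2\|y^0\|^2.$$

Fix $n$ with $d_n>(s')^n$. By (10) and the inequality $(1-ts')/(1-ts)\le e^{-t(s'-s)}$, valid for $0\le t\le2$,

$$0<d_n-(s')^n\le\frac{\|y^0\|^2}{a^2}\exp\Big(-2(s'-s)\sum_{i<k}t_i\Big)\quad\text{for all }k.$$

Hence $\sum t_i<\infty$. Since also $t_is\le2s<1$, the products $Q_k(s)$ decrease to a positive limit. Now (10) gives the result. □

The third proposition collects standard properties of the Moreau envelope.

**Proposition 3.** *Let $\varphi:H\to\mathbb R$ be convex and continuous, and let $f(x)=\min_p\{\varphi(p)+\frac12\|x-p\|^2\}$. The minimum is attained at a unique point $p(x)$, characterized by $x-p(x)\in\partial\varphi(p(x))$. The function $f$ is convex and differentiable, with $\nabla f(x)=x-p(x)$. Both $p$ and $\nabla f$ are $1$-Lipschitz.*

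**Proof.** See [10, Chapters 12 and 16]. □

We now construct the objective. Fix $\delta\in(0,1)$ and take $K_n$, $\rho_n$ and $B$ from Propositions 1 and 2. Put $A=B(I-B)^{-1}$ and $\|z\|_A=\langle Az,z\rangle^{1/2}$, so that $\frac13\|z\|\le\|z\|_A\le\|z\|$. Starting from $g_0=\frac13$, define successively

$$\theta_n=\delta\,2^{-n-3}g_n,\qquad \kappa_n\in(0,1],\qquad g_{n+1}=\kappa_n\theta_n/4. \tag{11}$$

The number $\kappa_n$ is a free parameter, which may be chosen after $\theta_n$ is known. For any such choices, $g_n$ and $\theta_n$ decrease to $0$. Let

$$F_0(x)=\inf_{y\in K}\|x-y\|_A,\qquad F_n(x)=g_n\operatorname{dist}(x,K_n)\quad(n\ge1),\qquad F=\sup_{n\ge0}F_n.$$

The function $F$ is convex, nonnegative and $1$-Lipschitz. It satisfies $F\ge g_n\operatorname{dist}(\cdot,K_n)$ for all $n\ge0$, and it vanishes exactly at $0$. Our objective is

$$f(x)=\min_p\left\{\tfrac12F(p)^2+\tfrac12\|x-p\|^2\right\}. \tag{12}$$

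Define the *level* of a point $x\ne0$ by

$$\nu(x)=\min\{n\ge0:\ F(x)>\theta_n\|x\|\}.$$

Finally put $\lambda_n=1-\rho_n+\delta2^{-n-1}$ for $n\ge1$, so that $\sum_{n\ge1}\lambda_n\le\delta$.

**Lemma 1.** (i) *$f$ is convex, $\nabla f$ is $1$-Lipschitz, and $\frac14F(x)^2\le f(x)\le\frac12\|x\|^2$. In particular (A) holds and $0$ is the only minimizer of $f$.*

(ii) *If $x\ne0$ and $\nu(x)=n\ge1$, then $V_n(x)\ge(1-\lambda_n)\|x\|$.*

(iii) *If $x\ne0$, $n\ge\nu(x)$ and $u\in\partial_\varepsilon f(x)$, then $\langle u,v\rangle\le\kappa_n\varepsilon/\|x\|$ for all $v\in K_n$ with $\|v\|\le1$.*

(iv) *$\nabla f(x)=Bx$ for all $x\in-K$.*

**Proof.** (i) The first two assertions follow from Proposition 3. Taking $p=0$ in (12) gives the upper bound. The lower bound follows from $F(x)\le F(p)+\|x-p\|$.

(ii) By the definition of the level, $F(x)\le\theta_{n-1}\|x\|$. Hence $y=P_{K_{n-1}}(x)$ satisfies $\|x-y\|\le d\|x\|$, where $d=\theta_{n-1}/g_{n-1}=\delta2^{-n-2}$. By Proposition 1(i),

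$$V_n(x)\ge\rho_n\|y\|-d\|x\|\ge(\rho_n-2d)\|x\|=(1-\lambda_n)\|x\|.$$

(iii) Let $p=p(x)$ and $r=x-p$. Since $p(0)=0$, we have $\|p\|\le\|x\|$. Since $r$ is a subgradient of $\frac12F^2$ at $p$, for $s>0$ we have

$$s\|r\|^2\le\tfrac12F(p+sr)^2-\tfrac12F(p)^2\le sF(p)\|r\|+\tfrac12s^2\|r\|^2.$$

Dividing by $s$ and letting $s\to0$ gives $\|r\|\le F(p)$. Therefore $F(x)\le2F(p)$. As $n\ge\nu(x)$, it follows that

$$F(p)>\tfrac12\theta_n\|x\|. \tag{13}$$

Put $w=(\|x\|/\kappa_n)v\in K_n$. For $i\le n$ we have $K_i+w\subset K_i$, and so $F_i(p+w)\le F_i(p)$. For $i>n$, (11) and (13) give

$$F_i(p+w)\le g_{n+1}\|p+w\|\le\frac{2g_{n+1}}{\kappa_n}\|x\|=\tfrac12\theta_n\|x\|<F(p).$$

Thus $F(p+w)\le F(p)$. Using $p+w$ as a competitor in (12) at the point $x+w$, we obtain $f(x+w)\le f(x)$. Now (2) yields $\langle u,w\rangle\le\varepsilon$, as claimed.

(iv) Put $u=Bx\in-K$ and $p=x-u$, so that $Ap=u$. For $z\in\ell^2$ and $y\in K$,

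$$\tfrac12\|z-y\|_A^2\ge\tfrac12\|p\|_A^2+\langle u,z-y-p\rangle\ge\tfrac12\|p\|_A^2+\langle u,z-p\rangle.$$

Also $F(p)\le\|p\|_A$, because $0$ belongs to every $K_n$ and $g_n\le\frac13$. Taking the infimum over $y$ gives

$$\tfrac12F(z)^2\ge\tfrac12F_0(z)^2\ge\tfrac12F(p)^2+\langle u,z-p\rangle.$$

By Proposition 3, $p=p(x)$ and $\nabla f(x)=u$. □

The next lemma is the core of the argument. Let $m$ be the largest level visited so far. By Lemma 1(iii), no exact forward step decreases $V_m$. When a larger level is reached, we pass to the corresponding function $V_n$, at the small cost given by Lemma 1(ii). The sequence may return to old levels as often as it likes, but each cost is paid only once.

**Lemma 2.** *Let $\{x^k\}$ be a forward sequence for the function (12). Let $M\ge0$ and $k\ge1$ be integers, and suppose that $\|x^i\|\ge b>0$ for all $i<k$. For such $i$ put $m_i=\max\{M,\nu(x^0),\dots,\nu(x^i)\}$. Then*

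$$\|x^k\|\ge(1-\delta)V_M(x^0)-\frac1b\sum_{i<k}\kappa_{m_i}E_i. \tag{14}$$

**Proof.** Put $m_{-1}=M$ and $W_i=V_{m_{i-1}}(x^i)$ for $0\le i\le k$. For $i<k$, let $\pi_i=1$ if $m_i=m_{i-1}$, and let $\pi_i=1-\lambda_{m_i}$ otherwise. Then

$$V_{m_i}(x^i)\ge\pi_iW_i.$$

In the first case this is trivial. In the second case $m_i=\nu(x^i)\ge1$, and the inequality follows from Lemma 1(ii) and $\|x^i\|\ge W_i$.

Choose $v\in K_{m_i}$ with $\|v\|\le1$ and $\langle x^i,v\rangle=V_{m_i}(x^i)$. Then

$$W_{i+1}\ge\langle x^{i+1},v\rangle=V_{m_i}(x^i)-\sum_{j\le i}t_{ij}\langle u^j,v\rangle+\langle q^i,v\rangle\ge\pi_iW_i-\frac{\kappa_{m_i}E_i}{b}.$$

The last inequality uses $q^i,v\in K$, and Lemma 1(iii) at each $x^j$ with $j\le i$. That lemma applies because $m_i\ge\nu(x^j)$.

Since $0<\pi_i\le1$, iteration gives

$$\|x^k\|\ge W_k\ge\Big(\prod_{i<k}\pi_i\Big)V_M(x^0)-\frac1b\sum_{i<k}\kappa_{m_i}E_i.$$

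The sequence $\{m_i\}$ is nondecreasing, so each factor $1-\lambda_n$ occurs at most once in the product. The product is therefore at least $1-\sum_n\lambda_n\ge1-\delta$. □

We can now prove the main result.

**Theorem 1.** *For every $\delta\in(0,1)$ there is a convex function $f:\ell^2\to\mathbb R$, with $1$-Lipschitz gradient and with $0$ as its only minimizer, that has the following properties.*

(i) *Every forward sequence with total error $E<\infty$ satisfies*

$$\|x^k\|^2\ge(1-\delta)^2\sum_{i\ge j}\big((x_i^0)^+\big)^2-\delta\,2^{-j^2}E\qquad\text{for all }k\ge0,\ j\ge1. \tag{15}$$

(ii) *Let $C=K$. For every $x^0\in K$ and all $\alpha_k\ge0$, the run with exact gradients satisfies*

$$\|x^k\|\ge(1-\delta)\|x^0\|\qquad\text{for all }k.$$

*The same holds for (7) and (8), for all $t_k,\beta_k\ge0$.*

(iii) *Let $C=\ell^2$. For every $x^0\ne0$ and all $\alpha_k\ge0$, the run with exact gradients satisfies $\inf_k\|x^k\|>0$.*

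(iv) *Let $C=K$ or $C=\ell^2$. The points $x^0\in C$ such that*

$$\limsup_{j\to\infty}\big((x_j^0)^+\big)^{1/j}>0 \tag{16}$$

*form a residual subset of $C$. Every run from such a point with $\sum\alpha_k\varepsilon_k<\infty$ satisfies $\inf_k\|x^k\|>0$. In particular, all runs from such a point that obey (4) and (5) converge weakly to the solution, and none converges strongly.*

**Proof.** Take the function (12) with $\kappa_n=\delta\,2^{-(n+1)^2-2}$. Lemma 1(i) gives the stated regularity and the uniqueness of the minimizer.

(i) Put $M=n(j)$, $a=(1-\delta)V_M(x^0)$ and $c=\delta\,2^{-j^2-2}$. By Proposition 1(ii), the right-hand side of (15) equals $a^2-4cE$. We may assume that it is positive. Let

$$b=\tfrac12\big(a+\sqrt{a^2-4cE}\big).$$

Then $0<\sqrt{a^2-4cE}\le b\le a$ and $a-cE/b=b$. We show by induction that $\|x^k\|\ge b$.

First, $\|x^0\|\ge a\ge b$. Suppose that $\|x^i\|\ge b$ for all $i<k$. In Lemma 2 we have $m_i\ge M\ge j-1$, and hence $\kappa_{m_i}\le c$. So (14) gives $\|x^k\|\ge a-cE/b=b$. This proves (15).

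(ii) Apply (i) with $j=1$ and $E=0$.

(iii) Suppose first that some $x^l$ has a positive coordinate. Applying (i) to the forward sequence $\{x^k\}_{k\ge l}$ bounds its norms away from $0$. The finitely many earlier iterates are nonzero, since otherwise the run would have stopped.

Suppose instead that all iterates lie in $-K$. By Lemma 1(iv), the points $y^k=-x^k\in K$ satisfy $y^{k+1}=y^k-t_kBy^k$. The run is infinite because each $I-t_kB$ is injective, and Proposition 2 applies.

(iv) A point that violates (16) belongs to one of the sets

$$\{x\in C:\ x_j\le2^{-j}\text{ for all }j\ge J\},\qquad J\ge1.$$

Each of these sets is closed. It has empty interior in $C$, because for any of its points $x$ and any $s>0$, the point $x+se_j\in C$ lies outside it for large $j$. This proves the first assertion.

If (16) holds, there is $\tau>0$ with $x_j^0\ge\tau^j$ for infinitely many $j$. For these $j$ the right-hand side of (15) is at least

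$$(1-\delta)^2\tau^{2j}-\delta2^{-j^2}E.$$

Since $E\le\sum\alpha_k\varepsilon_k<\infty$, this is positive when $j$ is large. Finally, (4) and (5) imply $\sum\alpha_k\varepsilon_k\le\mu\sum\alpha_k^2<\infty$, and Theorem A gives weak convergence to $0$. □

We comment on the hypotheses of Theorem 1.

The uniform bound in (ii) requires a constraint. To see this, let $C=H$, and let $f$ be any continuous convex function that satisfies (A) and is minimized only at $0$. Starting from a unit vector $y^0$, perform the power iteration $y^{i+1}=u^i/\|u^i\|$ with $u^i\in\partial f(y^i)$. Then

$$f(y^{i+1})-f(y^i)\ge\langle u^i,y^{i+1}-y^i\rangle=\tfrac12\|u^i\|\,\|y^{i+1}-y^i\|^2.$$

In particular $\|u^i\|\ge f(y^i)-f(0)\ge f(y^0)-f(0)>0$. By (A), it follows that $y^i-u^i/\|u^i\|\to0$. Thus there are always unit vectors from which one subgradient step lands arbitrarily close to the solution.

Some starting points must be excluded in (iv). Lemma 1(i) and Proposition 1(ii) give $f(y)\ge c_j(y_1^2+\dots+y_j^2)$ for some $c_j>0$. So if $x^0\neq 0$ has finite support, then $f-\langle x^0,\cdot\rangle$ is bounded below, and $x^0\in\partial_{\varepsilon_0}f(x^0)$ for large $\varepsilon_0$. The step $t_0=1$ then reaches the solution.

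The sign condition in (6) cannot be dropped. The anchored iteration

$$x^{k+1}=\frac1{k+2}\,x^0+\frac{k+1}{k+2}\big(x^k-\nabla f(x^k)\big)$$

has the form (6), except that earlier gradients receive negative coefficients. It converges strongly to $0$ by [11], since $I-\nabla f$ is nonexpansive and has $0$ as its only fixed point.

Inequality (15) also applies to the proximal point method $x^{k+1}=x^k-t_k\nabla f(x^{k+1})$. Indeed $\nabla f(x^{k+1})\in\partial_{\varepsilon_k}f(x^k)$ with $\varepsilon_k=f(x^k)-f(x^{k+1})\ge0$, so that $E\le f(x^0)\sup_kt_k$. From any point satisfying (16), this method therefore stays bounded away from the solution for every bounded sequence of stepsizes.

We end by asking what happens if the tolerances are no longer tied to the stepsizes by (5). Theorem 1(iv) might suggest that the dividing line is the convergence of $\sum\alpha_k\varepsilon_k$. In fact, no rate of decay of $\varepsilon_k$ to zero is slow enough.

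**Theorem 2.** *Let $\{\alpha_k\}$ satisfy (4), let $\{\varepsilon_k\}$ be nonnegative and nonincreasing, and let $C=H$.*

(i) *Suppose that $\lim\varepsilon_k>0$. For every continuous convex $f$ that satisfies (A) and has a minimizer, and for every $x^0$, some run either stops at a minimizer or converges strongly to one.*

(ii) *Suppose that $\lim\varepsilon_k=0$ and $H=\ell^2$. There is a convex $f$, with $1$-Lipschitz gradient and with $0$ as its only minimizer, such that every run from $x^0=e_1$ satisfies $\|x^k\|\ge\frac12$ for all $k$.*

**Proof.** (i) Put $\varepsilon=\lim\varepsilon_k$ and $f^*=\min f$. Let $\{y^k\}$ be a run from $x^0$ with exact subgradients $v^k\in\partial f(y^k)$. It is also a run for the tolerances $\varepsilon_k$, so we are done if it stops. Otherwise, by Theorem A, it converges weakly to a minimizer $\bar y$, and the set $S=\{k:f(y^k)<f^*+\varepsilon\}$ is infinite.

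Let $k_0=\min S$, $S_0=\{k_0\}$ and $z^0=y^{k_0}$. By Mazur's lemma there are finite sets $S_i\subset S$ with $\max S_{i-1}<\min S_i$, and points $z^i\in\operatorname{conv}\{y^k:k\in S_i\}$, such that $\|z^i-\bar y\|\le1/i$ for $i\ge1$. By convexity, $f(z^i)<f^*+\varepsilon$. We construct a run that agrees with $\{y^k\}$ up to index $k_0$ and then follows the polygon with vertices $z^0,z^1,\dots$.

Suppose the run has reached $x^l=z^i$. If $z^{i+1}=z^i$, pass to the next vertex. Otherwise, the vector $w=z^i-z^{i+1}$ is a convex combination of differences $y^k-y^{k'}$ with $k<k'$. Hence it is a finite sum $w=\sum c_kv^k$ with $c_k\ge0$.

Let $s>0$ satisfy $s\sum c_k\le1$. Combine the inequalities $f(y)\ge f^*+\langle v^k,y-y^k\rangle$, with weights $sc_k$, and the inequality $f(y)\ge f^*$, with the remaining weight. For all $x$ and $y$ this gives

$$f(y)\ge f^*+\langle sw,y-x\rangle+s\sum_kc_k\langle v^k,x-y^k\rangle.$$

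On the segment $[z^i,z^{i+1}]$ the last sum is a bounded function of $x$, and the maximum of $f$ is less than $f^*+\varepsilon$. So for all sufficiently small $s$ we have $\|sw\|\le1$ and $sw\in\partial_\varepsilon f(x)$ at every point $x$ of the segment.

By (4), we can choose $l'>l$ such that $s=(\alpha_l+\dots+\alpha_{l'-1})^{-1}$ is this small. Take $u^k=sw$ for $l\le k<l'$. Unless it stops at a minimizer, the run then moves along the segment and arrives at $x^{l'}=z^{i+1}$. Since $z^i\to\bar y$ strongly, the run so constructed either stops at a minimizer or converges strongly to $\bar y$.

(ii) Take $\delta=\frac14$ and $G=\frac12(1+\sum\alpha_k^2)$. In the recursion (11), once $\theta_n$ is known, put

$$\sigma_n=\frac{\theta_n^2}{32},\qquad G_n=G+2\sum_{i:\ \varepsilon_i>\sigma_n}\alpha_i\varepsilon_i,\qquad \kappa_n=\frac{2^{-n-4}}{G_n}.$$

The sum has finitely many terms because $\varepsilon_i\to0$, and $0<\kappa_n\le1$. Let $f$ be the resulting function (12), and consider any run from $e_1$. We argue by induction on $k$. Suppose that $\|x^i\|\ge\frac12$ for all $i<k$. Lemma 2, with $M=0$ and $b=\frac12$, gives

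$$\|x^k\|\ge\frac34-2\sum_{i<k}\kappa_{m_i}t_i\varepsilon_i. \tag{17}$$

Fix $n$. The set $J_n=\{i<k:m_i\le n\}$ is an initial segment of the indices. From (2) and (3),

$$\|x^{i+1}\|^2\le\|x^i\|^2-2t_i\big(f(x^i)-\varepsilon_i\big)+\alpha_i^2.$$

Summing over $J_n$, we obtain

$$\sum_{i\in J_n}t_i\big(f(x^i)-\varepsilon_i\big)\le G. \tag{18}$$

For $i\in J_n$ we have $\nu(x^i)\le n$, so $F(x^i)>\theta_n/2$. By Lemma 1(i), $f(x^i)\ge2\sigma_n$. Consequently $\varepsilon_i\le f(x^i)-\varepsilon_i$ whenever $\varepsilon_i\le\sigma_n$. For the other indices we use the trivial bound $\varepsilon_i\le(f(x^i)-\varepsilon_i)+2\varepsilon_i$. Since $t_i\le\alpha_i$, (18) yields $\sum_{i\in J_n}t_i\varepsilon_i\le G_n$.

Grouping the terms of (17) by the value of $m_i$, we conclude that

$$\sum_{i<k}\kappa_{m_i}t_i\varepsilon_i\le\sum_{n\ge0}\kappa_nG_n=\frac18.$$

Hence $\|x^k\|\ge\frac12$, which completes the induction. □

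The selection in Theorem 2(i) uses advance knowledge of an exact run, so it is an existence result rather than an implementable rule. The function in Theorem 2(ii) depends on $\{\alpha_k\}$ and $\{\varepsilon_k\}$, whereas the one in Theorem 1 depends only on $\delta$.
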